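\documentclass[11pt]{article}
\usepackage{fullpage}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumerate}
\usepackage{times}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{claim}{Claim}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\Real}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\hth}{\widehat{\theta}}
\newcommand{\tG}{\widetilde{G}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\tr}{tr}

\begin{document}
\title{When Scale Does Not Matter: Minimax Rare Switching}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This note determines the minimax regret of $d$-dimensional linear contextual bandits when the contexts are adversarial and the policy may change only $M$ times in $T\ge d^2$ rounds. Up to logarithmic factors, it is $d\sqrt T+\sqrt{dT}\,(T/d^2)^{(d-1)/(2M)}$ for $M\ge d-1$, and $d\sqrt T+T/\sqrt M$ for smaller $M$. Compared with the determinant rule, the price of the budget drops by a factor $\sqrt d$, and its exponent in $T$ drops for every $M\ge d$. The switching test is the generalized Rayleigh quotient test that Zhou proposed for private bandits. I apply it to a version of the design matrix that ignores the length of the unknown parameter. The learner can only estimate this matrix, and the estimation error takes the place of the privacy noise.
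\end{abstract}

\section{The Problem}
We work in the rare policy switch model of~\cite{ruan}. There is an unknown $\theta\in\Real^d$ with $\norm{\theta}_2\le1$. An \emph{action set} is a finite nonempty subset of the unit ball, of any size. A \emph{policy} maps each action set to a distribution on it. In round $t\in[T]$, the learner chooses a policy $\pi_t$ based on the past. An adversary, who knows $\theta$, $\pi_t$ and the past, then reveals an action set $\cX_t$. The learner plays $x_t\sim\pi_t(\cX_t)$ and observes $y_t=\ip{\theta}{x_t}+\eta_t$, where $\eta_t$ is conditionally $1$-sub-Gaussian. With $\bar x_t$ the mean of $\pi_t(\cX_t)$, the regret is
\[
\E\sum_{t=1}^T r_t,\qquad r_t:=\max_{x\in\cX_t}\ip{\theta}{x-\bar x_t}.
\]
The learner may have $\pi_{t+1}\neq\pi_t$ for at most $M$ values of $t$, which it picks adaptively. Let $R^*(d,T,M)$ be the minimax regret. Throughout, $d\ge2$, $M\ge1$ and $T\ge d^2$. Logarithms are natural, and $\lesssim$ hides absolute constants only.

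The classical method~\cite[Sec.~5.1]{abbasi} recomputes an optimistic policy whenever the determinant of the design matrix has grown by a fixed factor. Tuning this factor and the ridge parameter to a budget $M\ge d-1$ gives
\begin{equation}\label{eq:old}
R^*(d,T,M)\lesssim d\sqrt T\,\big(T/d^2\big)^{\frac{d}{2(M+1)}}\log T .
\end{equation}
In particular, $O(d\log T)$ switches suffice for regret $O(d\sqrt T\log T)$. To my knowledge, \eqref{eq:old} is the best earlier bound for general action sets. An analogue for linear MDPs appears in~\cite{wang}.

The closest earlier work is by Ruan, Yang and Zhou~\cite{ruan}. They show that near-minimax regret needs $\Omega(d\log T/\log(d\log T))$ switches. Their regret lower bound applies once $M$ is a large multiple of $d$, and its exponent in $T$ is $\frac12+\Theta(d/M)$ with a much smaller constant than in~\eqref{eq:old}. Han et al.~\cite{han} prove a lower bound of order $\min\{T\sqrt d/M,\,T/\sqrt M\}$ when the switching times are fixed in advance. For adaptive switching, these results leave open both the exponent of $T$ and the order of the number of switches needed for regret $\widetilde O(d\sqrt T)$.

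This raises the question: \emph{what is the exact trade-off between switches and regret?} Put
\[
k:=\min\{d,M+1\},\qquad A:=\big(T/k^2\big)^{\frac{k-1}{M}}\in[1,T].
\]
Theorems~\ref{thm:upper} and~\ref{thm:lower} show that, up to a power of $\log T$,
\[
R^*(d,T,M)\ \asymp\ d\sqrt T+\sqrt{kTA}.
\]

\section{The New Rule}
Zhou~\cite{zhou} considers a learner who sees only a noisy, non-monotone copy of an increasing sequence of matrices. His rule tests the generalized Rayleigh quotient of the noisy copy, and his analysis counts switches with the determinant of the hidden sequence. We use this idea with a different hidden sequence. The motivation is that multiplying $\theta$ by a positive number changes no optimal action, so information about its length should not cause a switch.

Let $\lambda:=2d\log T$, and for $0\le t\le T$ let
\[
V_t:=\lambda I+\sum_{s\le t}x_sx_s^\top,\qquad \hth_t:=V_t^{-1}\sum_{s\le t}x_sy_s .
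\]

\paragraph{The policy.} Fix $n,\gamma>0$. The policy computed at time $\tau$, starting with $\tau=0$, maps $\cX$ to a distribution $p$ on $\cX$ that maximizes the concave function
\begin{equation}\label{eq:policy}
\E_{x\sim p}\ip{\hth_\tau}{x}+\frac1\gamma\log\det\Big(W_\tau+n\,\E_{x\sim p}[xx^\top]\Big),
\qquad W_\tau:=\big(V_\tau^{-1}+\hth_\tau\hth_\tau^\top/\lambda\big)^{-1}.
\end{equation}
This is the log-determinant barrier of Foster et al.~\cite{foster} with a regularizer $W_\tau$ added.

\paragraph{The switching times.} Suppose first that $M\ge d-1$, so that $k=d$. Set
\[
\alpha:=32\max\{d,A\},\quad B:=128\alpha\lambda,\quad n:=\frac Td,\quad \gamma:=\sqrt{\frac{T}{\alpha d}},\qquad
\tG_t:=\big(V_t^{-1}+\hth_t\hth_t^\top/B\big)^{-1}.
\]
Let $\tau$ be the time at which the current policy was computed. After round $t<T$, the learner recomputes the policy if it has a switch left and one of the following tests fires:
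\begin{align*}
\text{(Rayleigh test)}\quad&\tau>0\ \text{ and }\ \lambda_{\max}\big(\tG_\tau^{-1/2}\tG_t\tG_\tau^{-1/2}\big)>\alpha,\\
\text{(signal test)}\quad&\tau=0\ \text{ and }\ \norm{\hth_t}_{V_t}^2>4B,\\
\text{(volume test)}\quad&\det V_t>\alpha T^2\det V_\tau .
\end{align*}
If $M<d-1$, so that $k=M+1$, set $n:=T$ and $\gamma:=\sqrt T$, and recompute every $\lceil T/k\rceil$ rounds.

\begin{theorem}\label{thm:upper}
This learner switches at most $M$ times. Against every adaptive adversary,
\[
\E\sum_{t=1}^T r_t\lesssim\big(d\sqrt T+\sqrt{kTA}\big)\log T .
\]
\end{theorem}

\begin{remark}
There are two gains over~\eqref{eq:old}. The factor that depends on the budget multiplies $\sqrt{dT}$ in place of $d\sqrt T$. Also, $\frac{d-1}{M}<\frac{d}{M+1}$ for all $M\ge d$; for $d=M=2$, the rate goes from $T^{5/6}$ to $T^{3/4}$. By the first gain, for $T\ge d^3$ the usual regret $O(d\sqrt T\log T)$ is reached with only
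\[
\Big\lceil (d-1)\,\frac{\log(T/d^2)}{\log d}\Big\rceil
\]
switches. This is $O(d)$ whenever $T$ is polynomial in $d$.
\end{remark}

\begin{proof}
We analyze the learner without the cap on its switches. We will exhibit an event of probability at least $1-3/T$ on which it switches at most $M$ times and $\sum_tr_t$ obeys the bound. The capped learner behaves identically on this event. The complement adds at most $6$ to the regret, as $r_t\le2$.

Let $0=\tau_0<\dots<\tau_{m-1}$ be the times at which policies are computed, and let $\tau_m:=T$. Epoch $j\in[m]$ consists of the $\ell_j$ rounds $\tau_{j-1}<t\le\tau_j$. Write $e_t:=\theta-\hth_t$ and $H_t:=\E_{x\sim\pi_t(\cX_t)}[xx^\top]$. Let $\bar H_j$ be the sum of $H_t$ over epoch $j$, and define
\begin{gather*}
\Delta_j:=V_{\tau_j}-V_{\tau_{j-1}},\qquad
L_j:=\log\frac{\det V_{\tau_j}}{\det V_{\tau_{j-1}}},\qquad
\zeta_j:=\max\big\{0,\lambda_{\max}(\tfrac12\bar H_j-\Delta_j)\big\},\\
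D_j:=\min\big\{\norm{u}_{\Delta_j}^2+\norm{w}_{V_{\tau_{j-1}}}^2:\ u+w=e_{\tau_{j-1}}\big\}.
\end{gather*}
Let $(u_j,w_j)$ attain this minimum. By the definition of $\zeta_j$ and by AM--GM,
\begin{equation}\label{eq:basic}
\bar H_j\preceq2\Delta_j+2\zeta_jI,\qquad \sum_jL_j\le d\log\Big(1+\frac{T}{d\lambda}\Big)\le\frac\lambda2 .
\end{equation}
We need two claims, whose proofs come last.

\begin{claim}\label{clm:round}
Suppose that round $t$ uses the policy computed at time $\tau$, and let $\kappa_t:=\tr\big(nH_t(W_\tau+nH_t)^{-1}\big)\le d$. For all $z\in\Real^d$ and $x\in\cX_t$,
\[
\ip{\hth_\tau+z}{x-\bar x_t}\le\frac{\kappa_t+1}{\gamma}+\frac\gamma2\norm{z}_{H_t}^2+\frac{\gamma}{4n}\norm{z}_{W_\tau}^2 .
\]
\end{claim}

\begin{claim}\label{clm:event}
With probability at least $1-3/T$, all of the following hold:
\begin{enumerate}[(a)]
\item $\norm{e_t}_{V_t}\le2\sqrt\lambda$, and hence $\norm{e_t}_2\le2$, for all $0\le t\le T$;
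\item $\sum_jD_j\le6\lambda$;
\item $\sum_j\zeta_j\le m\log(d+1)+\log T$.
\end{enumerate}
\end{claim}

We work on the event of Claim~\ref{clm:event}. For $V\succ0$, $c>0$ and $Q=(V^{-1}+vv^\top/c)^{-1}$, the matrix determinant lemma and the Sherman--Morrison formula give
\begin{equation}\label{eq:sm}
Q\preceq V,\qquad \det Q=\frac{\det V}{1+\norm{v}_V^2/c},\qquad
\norm{z}_Q^2=\min_{b\in\Real}\big\{\norm{z+bv}_V^2+cb^2\big\}.
\end{equation}
Steps 1--5 treat $M\ge d-1$, and Step 6 treats $M<d-1$.

\medskip\noindent\emph{Step 1: the hidden sequence.} Define
\[
G_t:=\big(V_t^{-1}+\theta\theta^\top/B\big)^{-1}.
\]
This sequence increases in the Loewner order because $V_t$ does. By (a), every $x$ satisfies $\ip{x}{\hth_t}^2\le2\ip{x}{\theta}^2+8\lambda\norm{x}_{V_t^{-1}}^2$, and the same holds with $\theta$ and $\hth_t$ exchanged. Since $B\ge8\lambda$, we obtain
\begin{equation}\label{eq:sandwich}
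\tfrac12G_t\preceq\tG_t\preceq2G_t .
\end{equation}
Also $1+\norm{\theta}_{V_t}^2/B\le1+(\lambda+T)/B\le T$, so~\eqref{eq:sm} gives
\begin{equation}\label{eq:dets}
\det V_t/T\le\det G_t\le\det V_t .
\end{equation}

\medskip\noindent\emph{Step 2: the number of switches.} Assume $m\ge2$. We first show that
\begin{equation}\label{eq:first}
\det G_{\tau_1}\ge\tfrac12\lambda^{d-1}\lambda_{\min}(G_T).
\end{equation}
If the volume test fired at $\tau_1$, then $\det G_{\tau_1}\ge T\lambda^d$ by~\eqref{eq:dets}, while $\lambda_{\min}(G_T)\le\lambda+T\le\lambda T$. If the signal test fired, then $\norm{\theta}_{V_{\tau_1}}\ge2\sqrt B-2\sqrt\lambda\ge\sqrt B$, and so
\[
\det G_{\tau_1}\ge\frac{\lambda^{d-1}\lambda_{\max}(V_{\tau_1})}{2\norm{\theta}_{V_{\tau_1}}^2/B}\ge\frac{\lambda^{d-1}B}{2\norm{\theta}_2^2}.
\]
Here $B/\norm{\theta}_2^2\ge\lambda_{\min}(G_T)$, because $G_T^{-1}\succeq\theta\theta^\top/B$. This proves~\eqref{eq:first}.

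Since $G_T\preceq V_T$, the $d-1$ largest eigenvalues of $G_T$ have average at most $\lambda+T/(d-1)\le2\lambda T/d^2$. By AM--GM and~\eqref{eq:first},
\[
\frac{\det G_T}{\det G_{\tau_1}}\le2\,(2T/d^2)^{d-1}\le\min\big\{(4A)^M,\ T^d\big\}.
\]
Now take $2\le j\le m-1$. If the Rayleigh test fired at $\tau_j$, then by~\eqref{eq:sandwich} the matrix $G_{\tau_{j-1}}^{-1/2}G_{\tau_j}G_{\tau_{j-1}}^{-1/2}$ has an eigenvalue above $\alpha/4$. Its other eigenvalues are at least $1$ by monotonicity, so $\det G_{\tau_j}\ge(\alpha/4)\det G_{\tau_{j-1}}$. This is the argument of~\cite{zhou}. If the volume test fired, the same inequality follows from~\eqref{eq:dets}. Therefore
\[
\big(8\max\{d,A\}\big)^{m-2}\le\min\big\{(4A)^M,\ T^d\big\}.
\]
The first bound gives $m-2<M$, so the number of switches is at most $m-1\le M$. The second gives $m\log(d+1)\le d\log T+2\log(d+1)\le\lambda$. Both conclusions also hold for $m=1$. By (c),
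\begin{equation}\label{eq:zeta}
\sum_j\zeta_j\le2\lambda .
\end{equation}

\medskip\noindent\emph{Step 3: the prediction error, up to scale.} We find numbers $b_j\in[-\frac12,\frac12]$ such that the vectors $z_j:=e_{\tau_{j-1}}+b_j\theta$ satisfy
\begin{equation}\label{eq:est}
\sum_j\norm{z_j}_{\bar H_j}^2\lesssim\alpha\lambda,\qquad \norm{z_j}_{W_{\tau_{j-1}}}^2\le16\lambda .
\end{equation}
Note that with $\tau=\tau_{j-1}$, none of the three test conditions holds at $t=\tau_j-1$. This includes the case $t=\tau$.

For $j=1$, take $b_1=0$, so that $z_1=\theta$. The signal condition fails at $\tau_1-1$, and thus
\[
\norm{z_1}_{\Delta_1}^2\le(2\sqrt B+2\sqrt\lambda)^2+1\le10B .
\]
For $j\ge2$, the Rayleigh condition fails at $\tau_j-1$, so $G_{\tau_j-1}\preceq4\alpha G_{\tau_{j-1}}$ by~\eqref{eq:sandwich}. For every $t\ge1$ we have $V_t\preceq2V_{t-1}$ and hence $G_t\preceq2G_{t-1}$. It follows that
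\begin{equation}\label{eq:worst}
G_{\tau_j}\preceq8\alpha\,G_{\tau_{j-1}}\preceq8\alpha\,V_{\tau_{j-1}} .
\end{equation}
Evaluate~\eqref{eq:worst} at $w_j$. By~\eqref{eq:sm}, there is $b_j$ with
\[
\norm{w_j+b_j\theta}_{V_{\tau_j}}^2+Bb_j^2\le8\alpha\norm{w_j}_{V_{\tau_{j-1}}}^2 .
\]
We have $\norm{w_j}_{V_{\tau_{j-1}}}^2\le D_j\le\norm{e_{\tau_{j-1}}}_{V_{\tau_{j-1}}}^2\le4\lambda$, so $b_j^2\le32\alpha\lambda/B=\frac14$. Since $z_j=u_j+(w_j+b_j\theta)$ and $\Delta_j\preceq V_{\tau_j}$,
\[
\norm{z_j}_{\Delta_j}\le\norm{u_j}_{\Delta_j}+\sqrt{8\alpha}\,\norm{w_j}_{V_{\tau_{j-1}}}\le\sqrt{(1+8\alpha)D_j}.
\]
Every $z_j$ has $\norm{z_j}_2\le3$. By~\eqref{eq:basic}, (b) and~\eqref{eq:zeta},
\[
\sum_j\norm{z_j}_{\bar H_j}^2\le20B+12(1+8\alpha)\lambda+36\lambda\lesssim\alpha\lambda .
\]
For the second part of~\eqref{eq:est}, let $\tau=\tau_{j-1}$ and write $z_j=(1+b_j)e_\tau+b_j\hth_\tau$. We have $\norm{e_\tau}_{W_\tau}\le2\sqrt\lambda$ by (a), and $\norm{\hth_\tau}_{W_\tau}\le\sqrt\lambda$ by taking $b=-1$ in~\eqref{eq:sm}. Hence $\norm{z_j}_{W_\tau}\le4\sqrt\lambda$.

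\medskip\noindent\emph{Step 4: the cost of exploration.} We show that
\begin{equation}\label{eq:kappa}
\sum_t\kappa_t\lesssim T\log T .
\end{equation}
Let $t$ be in epoch $j$ and $\tau=\tau_{j-1}$. As $\norm{\hth_\tau}_2\le3$, \eqref{eq:sm} gives $\det W_\tau\ge\det V_\tau/(10T)$. Applying $\frac{s}{1+s}\le\log(1+s)$ to each eigenvalue of $nW_\tau^{-1/2}H_tW_\tau^{-1/2}$, we get
\[
\kappa_t\le\log\frac{\det(W_\tau+nH_t)}{\det W_\tau}\le\log\frac{\det(V_\tau+nH_t)}{\det V_\tau}+\log(10T).
\]
By concavity of $\log\det$ and~\eqref{eq:basic}, the sum of the first term on the right over epoch $j$ is at most
\[
\ell_j\log\frac{\det\big(V_\tau+\frac{2n}{\ell_j}\Delta_j+\frac{2n}{\ell_j}\zeta_jI\big)}{\det V_\tau}
\le(\ell_j+2n)L_j+\frac{2nd\,\zeta_j}{\lambda}.
\]
The last step uses $\log\det(Y+cI)\le\log\det Y+cd/\lambda$ for $Y\succeq\lambda I$, and $\log(1+cs)\le(1+c)\log(1+s)$ for $c,s\ge0$. The volume condition fails at $\tau_j-1$, and one round at most doubles $\det V_t$. So $L_j\le\log(2\alpha T^2)\lesssim\log T$, and $\sum_j\ell_jL_j\lesssim T\log T$. Since $n=T/d$, the other terms sum to at most $2T\log T+4T$, by~\eqref{eq:basic} and~\eqref{eq:zeta}. This proves~\eqref{eq:kappa}.

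\medskip\noindent\emph{Step 5: the regret.} In epoch $j$, apply Claim~\ref{clm:round} with $z=z_j$ and an optimal action $x$. Since $\hth_{\tau_{j-1}}+z_j=(1+b_j)\theta$, the left side equals $(1+b_j)r_t\ge r_t/2$. The claim holds for all $z$ at once, so it does not matter that $z_j$ depends on later rounds. By~\eqref{eq:est}, \eqref{eq:kappa} and $d\le\alpha$,
\[
\sum_tr_t\lesssim\frac{T\log T}{\gamma}+\gamma\alpha\lambda+\gamma d\lambda\lesssim\sqrt{\alpha dT}\,\log T\lesssim\big(d\sqrt T+\sqrt{dTA}\big)\log T .
\]

\medskip\noindent\emph{Step 6: small budgets.} Let $M<d-1$. Then $m\le k=M+1<d$, so the budget is met and~\eqref{eq:zeta} still holds. Also $\ell_j\le2T/k$. We have $\norm{w_j}_2^2\le D_j/\lambda$. The triangle inequality gives $\norm{u_j}_{V_{\tau_{j-1}}}\le2\sqrt\lambda+\sqrt{D_j}\le4\sqrt\lambda$, and so $\norm{u_j}_2\le4$. Thus $\sum_j\norm{u_j}_{\bar H_j}^2\lesssim\lambda$ by~\eqref{eq:basic}, (b) and~\eqref{eq:zeta}.

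Write $\theta=(\hth_{\tau_{j-1}}+u_j)+w_j$. Apply Claim~\ref{clm:round} with $z=u_j$ and $\kappa_t\le d$, and use $\ip{w_j}{x-\bar x_t}\le2\norm{w_j}_2$. With $n=T$ and $\gamma=\sqrt T$, Cauchy--Schwarz and (b) give
\[
\sum_tr_t\lesssim\frac{dT}{\gamma}+\gamma\lambda+\frac Tk\sum_{j=1}^m\sqrt{D_j/\lambda}\lesssim d\sqrt T\log T+\frac{T}{\sqrt k}.
\]
In this regime $T/\sqrt k=\sqrt{kTA}$, as required.

\medskip\noindent\emph{Proof of Claim~\ref{clm:round}.} Let $U:=W_\tau+nH_t$. At the maximizer of~\eqref{eq:policy}, the derivative toward the point mass at $x$ is nonpositive. This says that
\[
\ip{\hth_\tau}{x-\bar x_t}\le\frac{\kappa_t}{\gamma}-\frac n\gamma\norm{x}_{U^{-1}}^2 .
\]
To finish, add the two inequalities
\[
\ip{z}{x}\le\frac n\gamma\norm{x}_{U^{-1}}^2+\frac{\gamma}{4n}\norm{z}_U^2,\qquad
-\ip{z}{\bar x_t}\le\norm{z}_{H_t}\le\frac1\gamma+\frac\gamma4\norm{z}_{H_t}^2 .
\]

\medskip\noindent\emph{Proof of Claim~\ref{clm:event}.} We show that each part fails with probability at most $1/T$. By~\cite[Theorem~2]{abbasi}, with probability at least $1-1/T$, for all $t$,
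\[
\norm{e_t}_{V_t}\le\sqrt{\log\det(V_t/\lambda)+2\log T}+\sqrt\lambda .
\]
Together with~\eqref{eq:basic} and $2\log T\le\lambda/2$, this gives (a).

For (b) and (c), we start a nonnegative supermartingale from the value $1$ at the beginning of each epoch, and freeze it when the epoch ends. The epoch boundaries are stopping times, so the running product is again a supermartingale. By Markov's inequality, its final value is at most $T$ with probability at least $1-1/T$.

For (b), fix an epoch $j$ and write $V=V_{\tau_{j-1}}$, $V'=V_{\tau_j}$ and $e=e_{\tau_{j-1}}$. Let $\xi$ be the sum of $x_t\eta_t$ over the epoch, and put $X_j:=e^\top VV'^{-1}\xi$ and $Y_j:=\norm{\xi}_{V'^{-1}}^2$. Minimizing the quadratic that defines $D_j$ gives $D_j=e^\top(V-VV'^{-1}V)e$. Since $V'e_{\tau_j}=Ve-\xi$,
\[
\norm{e_{\tau_j}}_{V'}^2=\norm{e}_V^2-D_j-2X_j+Y_j .
\]
Summing over the epochs gives
\begin{equation}\label{eq:tele}
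\sum_j(D_j+2X_j-Y_j)\le\norm{e_0}_{V_0}^2\le\lambda .
\end{equation}
In epoch $j$, take the supermartingale $\E_g\exp\sum_s\big(\ip{g}{x_s}\eta_s-\frac12\ip{g}{x_s}^2\big)$, where $s$ runs over the rounds of the epoch so far and $g\sim\cN(-e/2,V^{-1})$. This is the method of mixtures, as used in~\cite{abbasi}, with a shifted mean. A Gaussian integral shows that twice the logarithm of its final value is
\[
-L_j+\norm{\xi-\tfrac12Ve}_{V'^{-1}}^2-\tfrac14\norm{e}_V^2=-L_j+Y_j-X_j-\tfrac14D_j .
\]
So with probability at least $1-1/T$, we have $\sum_j(Y_j-X_j-\frac14D_j)\le\sum_jL_j+2\log T\le\lambda$. Adding twice this inequality to~\eqref{eq:tele} gives $\sum_j(\frac12D_j+Y_j)\le3\lambda$, and (b) follows.

For (c), we use the following consequence of Lieb's theorem~\cite[Corollary~3.3]{tropp}: if $S$ is a fixed symmetric matrix and $Z$ is a random symmetric matrix, then $\E\tr\exp(S+Z)\le\tr\exp(S+\log\E \exp Z)$. Since $\norm{x_t}_2\le1$, we have $\exp(-x_tx_t^\top)\preceq I-\frac12x_tx_t^\top$. Conditionally on the past and on $\cX_t$, operator monotonicity of the logarithm then gives $\log\E\exp(-x_tx_t^\top)\preceq-\frac12H_t$. Hence, with $s$ as above,
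\[
\frac{1}{d+1}\Big(1+\tr\exp\sum_s\big(\tfrac12H_s-x_sx_s^\top\big)\Big)
\]
is a supermartingale that starts from $1$. Its value at the end of epoch $j$ is at least $\exp(\zeta_j)/(d+1)$, which gives (c).
\end{proof}

\section{The Lower Bound}
As in~\cite{ruan}, the adversary proceeds in phases. In each phase it offers actions whose differences are large enough to cost regret but small enough to reveal little. To obtain the exact exponent, every phase after the first has to reveal the same amount, even when their number is not a multiple of the dimension. The current policy must also have only a small chance of being right by luck.

\begin{theorem}\label{thm:lower}
For every learner with at most $M$ switches, there are $\theta$ with $\norm{\theta}_2\le1$ and a fixed sequence of action sets such that, under independent $\cN(0,1)$ noise,
\[
\E\sum_{t=1}^Tr_t\gtrsim d\sqrt T+\frac{\sqrt{kTA}}{\min\{M,\log T\}^4}.
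\]
\end{theorem}

\begin{remark}
For fixed $d$ and $M$, the two theorems show that the exponent of $T$ is exactly $\min\{1,\frac12+\frac{d-1}{2M}\}$. So sublinear regret is possible if and only if $M\ge d$. They also give a sharp threshold when $T=d^c$, with $c>3$ fixed and $d\to\infty$. Then $\lceil(c-2)d\rceil$ switches give regret $O(d\sqrt T\log T)$, whereas $c'd$ switches with a fixed $c'<c-2$ force regret $d^{1+\Omega(1)}\sqrt T$.
\end{remark}

\begin{proof}
By~\cite[Theorem~24.2]{ls}, if $d\le2T$ and the action set is the unit ball, every learner has regret at least $d\sqrt T/(16\sqrt3)$ for some $\theta$ with $\norm{\theta}_2^2=d^2/(48T)$. Replacing the ball by a fine finite net changes the optimal reward by an arbitrarily small amount. This gives the first term. It also gives the second term when $A<700$, so assume $A\ge700$. We use only the first $k$ coordinates. Set
\begin{gather*}
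p:=k-1,\qquad h:=\Big\lceil\frac{M}{\log T}\Big\rceil,\qquad N:=M+h-1,\qquad \ell:=\Big\lfloor\frac{T}{M+h}\Big\rfloor,\\
a:=\Big(\frac{\ell}{32k}\Big)^{p/N},\qquad \eps:=\frac{h}{128M}\ge\frac{1}{128\min\{M,\log T\}} .
\end{gather*}
Then $h\le M$ and $p\le M\le N\le M(1+1/\log T)$. From $A\ge700$ we get $M\le\frac p6\log(T/k^2)\le T/2$, and so $\ell\ge T/(4M)$. Therefore
\begin{equation}\label{eq:a}
a\ge A^{M/N}\Big(\frac{p}{128N}\Big)^{p/N}\ge\frac{A^{1-1/\log T}}{128}\ge\frac{A}{350}\ge2 .
\end{equation}
Here we used $A\le T$ and the fact that $s\log(128/s)$ increases on $(0,1]$. In particular $\ell>32k$. Put $\delta:=\sqrt{(a-1)/\ell}\le1$. We postpone the proof of the next claim.

\begin{claim}\label{clm:design}
There are $v_1,\dots,v_N$ in the unit ball of $\Real^p$ such that the matrices $P_j:=32kI+\ell\sum_{i\le j}v_iv_i^\top$ satisfy $v_j^\top P_{j-1}^{-1}v_j=\delta^2$ for all $j\in[N]$.
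\end{claim}

\noindent\emph{A random instance.} Let $\theta:=(\sigma/2,\phi)$, where $\sigma$ is a uniform sign and $\phi\sim\cN(0,P_0^{-1})$ is independent of $\sigma$. For $j\in[N]$, let $Z_j$ be $\ip{v_j}{\phi}$ plus independent $\cN(0,1/\ell)$ noise. All of these are drawn before play begins. Given $Z_1,\dots,Z_j$, the vector $\phi$ is Gaussian with covariance $P_j^{-1}$; call its mean $\bar\phi_j$. Put
\[
c_j:=\ip{v_j}{\bar\phi_{j-1}},\qquad \psi_j:=\frac{\ip{v_j}{\phi}-c_j}{\delta}\sim\cN(0,1).
\]
Call the instance \emph{valid} if all of $\bar\phi_0,\dots,\bar\phi_N,\phi$ have norm at most $\frac12$. In that case $\norm{\theta}_2\le1$ and every $|c_j|\le\frac12$. These vectors form a martingale, so by Doob's inequality the instance is invalid with probability at most $4\E\norm{\phi}_2^2\le\frac18$.

There are phases $0,1,\dots,N$ of $\ell$ rounds each, and any remaining rounds offer $\{0\}$. Phase $0$ offers the two actions $(\pm1,0)$. Phase $j\ge1$ offers $\{0\}$ if $|c_j|>\frac12$, and otherwise it offers
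\[
x(q):=\frac\eps3\Big(-\sigma(2qc_j+\delta q^2),\ qv_j\Big),\qquad q\in\eps\mathbb Z,\quad |q|\le\eps^{-1/2}.
\]
These vectors are distinct and lie in the unit ball. Their mean rewards are
\begin{equation}\label{eq:parabola}
\ip{\theta}{x(q)}=\frac{\eps\delta}{6}\big(\psi_j^2-(q-\psi_j)^2\big).
\end{equation}

\noindent\emph{Hard phases.} Call phase $0$ \emph{hard} if $\pi_1$ puts mass at least $\frac12$ on its worse action. This has probability at least $\frac12$. For $j\ge1$, let $\bar q_j$ be the mean of $q$ under the policy used in the first round of phase $j$, with $\bar q_j:=0$ if $|c_j|>\frac12$. Call phase $j$ \emph{hard} if $|\psi_j|\le\eps^{-1/2}$ and $|\bar q_j-\psi_j|\ge2\eps$.

Consider a hard phase $j\ge1$ of a valid instance. Some available $q$ is within $\eps$ of $\psi_j$. By~\eqref{eq:parabola} and Jensen's inequality, as long as the first policy of the phase stays in use,
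\begin{equation}\label{eq:perround}
r_t\ge\frac{\eps\delta}{6}(4\eps^2-\eps^2)=\frac{\eps^3\delta}{2}.
\end{equation}
The same bound holds if phase $0$ is hard, since there the first policy has $r_t\ge\frac12$.

Fix $j\ge1$, and condition on $\sigma$, on $Z_1,\dots,Z_{j-1}$, on the learner's internal randomness, and on the history before phase $j$. We do not condition on validity. This determines $c_j$ and $\bar q_j$. Each earlier reward in a phase $i\ge1$ is a known constant plus $\rho\ip{v_i}{\phi}$ plus standard Gaussian noise, for a known $\rho\in[-1,1]$. The rewards in phase $0$ do not involve $\phi$. The action sets and actions so far depend on $\phi$ only through $Z_1,\dots,Z_{j-1}$ and earlier rewards. By Bayes' rule, $\phi$ is therefore conditionally Gaussian, with inverse covariance at most
\[
P_{j-1}+\ell\sum_{i<j}v_iv_i^\top\preceq2P_{j-1}.
\]
So $\psi_j$ is conditionally Gaussian with variance at least $\frac12$, and $|\bar q_j-\psi_j|<2\eps$ has probability at most $4\eps/\sqrt\pi\le3\eps$. Unconditionally, $|\psi_j|>\eps^{-1/2}$ has probability at most $\eps$ by Chebyshev's inequality. Hence phase $j$ fails to be hard with probability at most $4\eps$.

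\medskip\noindent\emph{Counting.} By Markov's inequality, the probability that at least $h/2$ of the phases $1,\dots,N$ are not hard is at most $8\eps N/h\le\frac18$. So with probability at least $\frac12-\frac18-\frac18=\frac14$, the instance is valid and fewer than $h/2$ of all $M+h$ phases are not hard. The policy is constant throughout at least $h$ phases, because there are at most $M$ switches. On this event, \eqref{eq:perround} thus holds in every round of at least $h/2$ phases.

Since $r_t\ge0$ always, averaging over $(\sigma,\phi,Z_1,\dots,Z_N)$ yields a fixed valid instance with
\[
\E\sum_tr_t\ge\frac{h\ell\eps^3\delta}{16}=8\eps^4M\sqrt{\ell(a-1)}\gtrsim\eps^4\sqrt{MTA}\gtrsim\eps^4\sqrt{kTA}.
\]
We used $\ell\ge T/(4M)$, \eqref{eq:a} and $M\ge k/2$.

\medskip\noindent\emph{Proof of Claim~\ref{clm:design}.} We choose the $v_j$ inductively so that $P_j$ has eigenvalues
\[
32k\Big(\frac{\ell}{32k}\Big)^{s_{j,i}},\qquad s_{j,i}:=\min\Big\{1,\max\Big\{0,\frac{jp}{N}-i+1\Big\}\Big\},\qquad i\in[p].
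\]
Since $\sum_is_{j,i}=jp/N$, this gives $1+\ell v_j^\top P_{j-1}^{-1}v_j=\det P_j/\det P_{j-1}=a$, as claimed.

As $p/N\le1$, the step from $j-1$ to $j$ changes one exponent or two. If it changes one, take $v_j$ along the corresponding eigenvector. That eigenvalue grows by at most $\ell$, so $\norm{v_j}_2\le1$.

If it changes two, they move from $(s,0)$ to $(1,s+p/N-1)$ for some $s$. The old eigenvalues $\nu_1,\nu_2$ and the new ones $\mu_1,\mu_2$ then interlace: $\nu_2\le\mu_2\le\nu_1\le\mu_1=\ell$. We use the classical converse to interlacing, in dimension two. Let $\Sigma:=\mu_1+\mu_2$, and take $v_j$ in the plane of the two old eigenvectors with $\ell\norm{v_j}_2^2=\Sigma-\nu_1-\nu_2\le\ell$. The updated $2\times2$ block has trace $\Sigma$. As $v_j$ rotates from the first eigenvector to the second, the determinant of the block moves continuously from $\nu_2(\Sigma-\nu_2)$ to $\nu_1(\Sigma-\nu_1)$. The quantity
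\[
\mu_1\mu_2-\nu(\Sigma-\nu)=(\nu-\mu_1)(\nu-\mu_2)
\]
is nonnegative at $\nu=\nu_2$ and nonpositive at $\nu=\nu_1$. So some direction gives determinant $\mu_1\mu_2$, and hence eigenvalues $\mu_1,\mu_2$.
\end{proof}

\section{The Connection}
In~\cite{zhou}, the hidden monotone matrix is $V_t$, and privacy noise keeps the learner from seeing it. Here $V_t$ is in plain view, and $G_t$ is hidden because it involves $\theta$. The estimate $\tG_t$ can shrink in some directions when $\hth_t$ moves, so it loses monotonicity just as the private matrix does. Once~\eqref{eq:sandwich} is available, the Rayleigh test does the same two jobs as in that work. When it fires, the hidden determinant has grown. Until it fires, every direction is controlled, which is~\eqref{eq:worst}.\footnote{I do not claim that no other test would work. The difference $\tG_t^{-1}-G_t^{-1}$ has rank at most two, so $\det\tG_t$ is also accurate up to a constant. The proof uses only the sandwich~\eqref{eq:sandwich}.}

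The change of matrix explains the exponent. The classical rule spreads the growth of $d$ eigenvalues over $M+1$ epochs, which gives $d/(M+1)$. One eigenvalue of $G_t$ never exceeds $B/\norm{\theta}_2^2$, and by~\eqref{eq:first} the first epoch already pays for that eigenvalue. This leaves $d-1$ eigenvalues for $M$ epochs. The hard instance has the same shape: phase $0$ uses up one switch on a sign, and the other phases share the remaining $d-1$ coordinates.

The factor $\sqrt d$ has a separate source. The analysis of optimism charges every round with the full confidence radius, whose square is of order $\lambda$. Claim~\ref{clm:event}(b) shows that the errors actually exposed in the different epochs share a single budget of this size. The barrier policy converts that error into regret at a rate set by the effective dimension $\kappa_t$. The volume test keeps the average of $\kappa_t$ at $O(\log T)$.

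\section{The Reflection}
The useful feature of the Rayleigh quotient rule is that it separates the matrix used for testing from the matrix used for counting. The second matrix may then depend on the unknown parameter, as long as the learner can approximate it up to constants. This lets us count only the information that can change a decision.

Three questions remain. The two theorems differ by a factor of up to $\log^5T$, and I have not determined the right power. When every action set is small, the term $d\sqrt T$ can be reduced (see~\cite{ruan}), and Theorem~\ref{thm:upper} does not give the full trade-off in that case. Finally, I do not know the exact exponent for the linear MDPs of~\cite{wang}, where the scale of a value function at one stage affects the decisions at earlier stages.

\end{document}
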